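# Query Answering with Chain Rules and Guarded Fixpoint Constraints Is Decidable Exactly When the Rules Are Regular

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarded constraints stay decidable when some distinguished relations, never used as guards, must be transitive or be transitive closures. We determine which other chain rules can take the place of transitivity. For every finite set of chain rules without inverses, query answering under base-guarded fixpoint constraints is decidable if and only if all the path languages generated by the rules are regular.

The new direction is undecidability, which we prove for each non-regular rule set separately. It also holds for containment of Datalog queries in one fixed query over the relations of the rules, and for finite entailment under first-order guarded constraints. For fixpoint constraints, the same dichotomy holds for an arbitrary path language taken together with its complement. We do not classify unrestricted entailment under first-order constraints.

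## 1 Introduction

In *query answering* (QA), one is given facts, constraints and a query, and must decide whether the query holds in every extension of the facts that satisfies the constraints. The problem is decidable for the guarded negation fragment GNF and for its fixpoint extension GNFP [3]. These logics cannot say that a relation is transitive. Amarilli, Benedikt, Bourhis and Vanden Boom [1] showed that transitivity and transitive closure can nevertheless be imposed on *distinguished relations* in GNF, provided that these relations are not used as guards.

Transitivity is the simplest recursive *chain rule*, that is, a rule of the form

$$X_1(x_0,x_1)\wedge\dots\wedge X_r(x_{r-1},x_r)\to A(x_0,x_r).$$

Such rules are called complex role inclusions in description logic, and they define context-free path queries in databases. We ask which sets of chain rules can be treated like transitivity.

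On the positive side, reading the rules as productions gives a context-free language for each relation. If these languages are regular, automata methods apply. This underlies the restrictions on role inclusions in description logics [15, 17], decidability results for Datalog containment [9, 10], and the extensions of guarded negation by unguarded parameters [6] and by transitive closure [13].

On the negative side, undecidability is known when the rules are part of the input [15, 23]. It is also known for particular languages, such as $\{r^ns^n\}$ used in conjunctive queries [5]. This leaves room for well-behaved non-regular rules, and weaker formalisms do admit them. For instance, propositional dynamic logic is decidable with visibly pushdown programs [20].

Two earlier theorems apply to *every* non-regular language. Zetzsche, Kuske and Lohrey [24] obtain the arithmetical hierarchy from any such language by rational transductions and Boolean operations. Bojańczyk et al. [8] prove a related result for monadic second-order logic on infinite words. Both rely on negation that guarded logics lack. For deterministic context-free languages, non-regularity always yields a pattern resembling $\{a^nb^n\}$ [16]. General context-free languages need not display such a pattern. The non-prefixes of the Thue–Morse word form a non-regular context-free language [7], yet its intersection with every set $w_1^*\cdots w_k^*$ is regular.

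Our main contribution is to show that **regularity is necessary**. Every non-regular set of chain rules makes QA undecidable for fixed guarded fixpoint constraints and a fixed query. It also makes Datalog containment in that query undecidable, which is a converse, for chain rules, to the results of [9, 10]. The rules have no inverses, and the query may use all the relations that they define.

The argument has a consequence for entailment over finite sets of facts, which [1] leaves open for transitivity. For every non-regular set of chain rules, this problem is undecidable already with first-order constraints.

Our proof does not look for a pumping pattern. We run a learning algorithm on the languages of the rules. Since they are not all regular, it never converges, and its failures yield a polynomial-time code for the natural numbers. We then write a Datalog program that computes with small numbers in order to check the codes of larger ones.

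Finally, we prove the dichotomy for an arbitrary language paired with its complement, and we exhibit a weaker setting in which it fails.

| Distinguished relations | Problem | Regular | Not regular |
|---|---|---|---|
| Chain rules | QA for BaseGNFP | decidable | **undecidable** |
| Chain rules | Datalog containment | decidable | **undecidable** |
| Chain rules | finite QA for BaseGNF | not treated here | **undecidable** |
| Any $L$ and its complement | QA for BaseGNFP | decidable | **undecidable** |
| One context-free $L$, only in the query | QA for GNF | decidable | **sometimes decidable** |

*Table 1: Summary of results. The entries in bold are new.*

## 2 Preliminaries

As in [1], a signature consists of *base* relations and binary *distinguished* relations. Sets of facts may be infinite. Queries are Boolean unions of conjunctive queries (UCQs).

Let $\Gamma$ be a finite set of binary base relations. A *path* labelled $a_1\cdots a_n\in\Gamma^*$ from $x_0$ to $x_n$ is a sequence of facts $a_1(x_0,x_1),\dots,a_n(x_{n-1},x_n)$. Elements may repeat. For $L\subseteq\Gamma^*$, the *path relation* $R_L$ contains the pairs joined by a path with label in $L$.

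**Problems considered.** A *grammar* $G$ has terminals $\Gamma$, has the distinguished relations as nonterminals, and has finitely many productions $A\to X_1\cdots X_r$ with $r\ge1$. There is no start symbol. We write $L_A$ for the language generated by $A$, and call $G$ *regular* if every $L_A$ is regular. This is a condition on the languages, whatever the shape of the productions.

Given a finite set of facts $\mathcal F_0$, constraints $\Sigma$ and a query $Q$, a *countermodel* is a set of facts $\mathcal F\supseteq\mathcal F_0$ that satisfies $\Sigma\wedge\neg Q$ and respects the semantics of the distinguished relations. QA asks whether there is no countermodel. *Finite* QA asks whether there is no finite one. We use two semantics.

- In $\mathsf{QAcl}_G$, each nonterminal $A$ must equal $R_{L_A}$. This generalizes the transitive closure semantics of [1].
- In $\mathsf{QAri}_{\mathcal R}$, the facts must satisfy a finite set $\mathcal R$ of chain rules over distinguished relations. This generalizes the transitivity semantics.

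The grammar $G_{\mathcal R}$ has one production for each rule of $\mathcal R$. It also has a production $A\to t_A$, with a fresh terminal $t_A$, for each distinguished $A$. We call $\mathcal R$ regular if $G_{\mathcal R}$ is.

**Guarded logics.** GNF is built from atoms by conjunction, disjunction, existential quantification and guarded negation $\alpha\wedge\neg\varphi$, where the atom $\alpha$ contains the free variables of $\varphi$. GNFP adds least fixpoints that define sets of guarded tuples and have no first-order parameters [3]. In BaseGNF and BaseGNFP, all guards are base atoms or equalities.

**Datalog.** Our programs take base relations as input. A variable that occurs in no body atom ranges over all elements. To *guard* a program, add to each rule body an atom of a fresh base relation that contains all variables of the rule. The predicates of a guarded program are definable in GNFP [4]. Guarding can only remove derived facts, and it removes none when the fresh relations hold of all tuples.

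A Boolean Datalog query $P$ is *contained* in $Q$ if every finite set of base facts satisfying $P$ satisfies $Q$, with distinguished relations read as path relations. Derivations are finite and $Q$ is monotone, so allowing infinite sets changes nothing.

**Examples.**

- The grammar $A\to a\mid AA$ defines transitive closure, and is regular.
- The grammar $A\to ud\mid uAd$ defines the same-generation relation, and is not regular.
- The single role inclusion $R\circ S\circ R\sqsubseteq S$ is not regular.
- That inclusion together with $R\circ R\sqsubseteq R$ is regular: the words derived from $S$ are $S$ and those in $R^+SR^+$.

## 3 Decidability results for regular rules

The positive half of the classification follows from known results.

**Theorem 1** (from [6]). *Suppose that each distinguished relation is the path relation of a regular language, given by an automaton. Then QA is decidable for BaseGNFP constraints and UCQs, and so is containment of Datalog queries in UCQs.*

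Benedikt, Bourhis and Vanden Boom [6] prove that satisfiability is decidable for GNFP-UP, the extension of GNFP whose fixpoints may have unguarded parameters. A regular path atom $R_L(x,y)$ is defined there by a simultaneous monadic fixpoint with parameter $y$ and one component per automaton state. The initial facts become an existential sentence, with a fresh guard for the inequalities between their elements. For containment, guard the Datalog query and use it as the constraint.

In particular, $\mathsf{QAcl}_G$ is decidable for regular $G$. So is $\mathsf{QAri}_{\mathcal R}$ for regular $\mathcal R$. Indeed, the path relations of $G_{\mathcal R}$ always satisfy $\mathcal R$, and every model of $\mathcal R$ arises in this way, by interpreting $t_A$ as $A$.

## 4 Undecidability results for non-regular rules

Given a grammar $G$, take fresh unary base relations $\mathsf{Start}_A$ and $\mathsf{End}$, and put

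$$Q_G=\bigvee_A\exists xy\,\big(\mathsf{Start}_A(x)\wedge A(x,y)\wedge\mathsf{End}(y)\big).$$

**Theorem 2.** *Let $G$ be any grammar that is not regular.*

1. *There are BaseGNFP constraints $\Sigma$, mentioning only base relations, such that $\mathsf{QAcl}_G(\mathcal F_0,\Sigma,Q_G)$ is undecidable, given a finite set $\mathcal F_0$ of base facts.*
2. *It is undecidable whether a given Datalog query is contained in $Q_G$.*

Together with Theorem 1, this gives the classification.

**Corollary 1.** *For every grammar $G$, the following are equivalent:*

- *$G$ is regular;*
- *$\mathsf{QAcl}_G$ is decidable for BaseGNFP constraints and UCQs;*
- *containment of Datalog queries in $Q_G$ is decidable.*

We now state the four steps that prove Theorem 2. Their proofs are in Appendices A–D.

**Numberings.** Fix $d\ge1$, and call a $d$-tuple of elements a *register*. Let $\Sigma_0$ be GNF constraints over base relations, and let $Q$ be a UCQ over base and path relations. A *numbering for $(\Sigma_0,Q)$* is a Datalog program with predicates $\mathsf{Zero}(x)$ and $\mathsf{Succ}(x,y)$ on registers that has two properties.

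- **(N1)** Every model of $\Sigma_0\wedge\neg Q$ admits a partial map $\mathrm{val}$ from registers to $\mathbb N$ with the following property. If $\mathsf{Zero}(x)$ is derived, then $\mathrm{val}(x)=0$. If $\mathsf{Succ}(x,y)$ is derived, then both values are defined and $\mathrm{val}(y)=\mathrm{val}(x)+1$.
- **(N2)** Some model of $\Sigma_0\wedge\neg Q$ has registers $r_0,r_1,\dots$, with all entries distinct, such that $\mathsf{Zero}(r_0)$ and all $\mathsf{Succ}(r_i,r_{i+1})$ are derived.

**Lemma 1.** *If $(\Sigma_0,Q)$ has a numbering, then QA is undecidable for the query $Q$ and fixed BaseGNFP constraints over base relations, given base facts as input. If moreover $\Sigma_0$ is empty, containment of Datalog queries in $Q$ is undecidable.*

It therefore suffices to construct a numbering for $(\emptyset,Q_G)$.

**Finding many residuals.** A *left set* is a finite set $U$ of pairs $(A,u)$, where $A$ is a nonterminal and $u\in\Gamma^*$. Its *residual* is

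$$\mathrm{Res}(U)=\{v\in\Gamma^* : uv\in L_A\text{ for some }(A,u)\in U\}.$$

Its *trace* on a set of words $W$ is $\mathrm{Res}(U)\cap W$. By the Myhill–Nerode theorem, there are infinitely many residuals. We need to find them quickly.

**Lemma 2.** *For each non-regular grammar there is a deterministic algorithm that, given $n\ge1$, runs in time polynomial in $n$ and outputs a finite set of words $W$ and $n$ left sets with pairwise different traces on $W$.*

The proof adapts Angluin's learning algorithm [2], handling counterexamples in the manner of Maler and Pnueli [21]. A learner normally needs an equivalence oracle, and equivalence between a grammar and an automaton is undecidable. We replace the oracle by the equations of the grammar, which have a unique solution. This is why all nonterminals must be available to the query. Checking the equations would normally need an exponential subset construction. We avoid it by learning *unions* of residuals: if many different unions appear, we already have the required output.

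**Codes.** From now on, $d=2$. A *code* is a sequence of conjunctive queries $C_0(z),C_1(z),\dots$ over base relations, with one free register $z=(z^1,z^2)$. Each $C_i$ asks for finitely many paths, of two kinds:

- paths from a $\mathsf{Start}_A$-element to $z^1$ or $z^2$;
- paths from $z^1$ or $z^2$ to an $\mathsf{End}$-element.

Different paths share no quantified variables. We also view $C_i$ as a set of facts, and require:

- **(C1)** no $C_i$ satisfies $Q_G$;
- **(C2)** if one register satisfies both $C_i$ and $C_j$ in some set of facts, with $i\ne j$, then that set satisfies $Q_G$.

**Proposition 1.** *Every non-regular grammar has a code in which $C_i$ is computable in time polynomial in $i$.*

One left set per number would not suffice, because a much later left set can agree with it on all short words. We use a pair of left sets that separate at a node of a decision tree, as in the learner of Kearns and Vazirani [18]. No later pair separates at the same node.

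**Bootstrapping.** In a set of facts that violates $Q_G$, each register satisfies at most one $C_i$. It remains to recognize all the $C_i$ with one finite program.

**Proposition 2.** *If $G$ has a code in which $C_i$ is computable in time polynomial in $i$, then $(\emptyset,Q_G)$ has a numbering.*

Given a successor relation on $\{0,\dots,b\}$, Datalog can perform any computation of length polynomial in $b$. It can thus compute and check $C_i$ for all $i<(b+1)^2$. This extends the successor relation, and the same rules then apply again. The construction is in the spirit of Lipton's repeated squaring [19] and of self-simulating tile sets [12].

Theorem 2 follows from Propositions 1 and 2 and Lemma 1.

**Finite entailment.** Fixpoints serve only to ensure that derivations are well-founded. In a finite set of facts it suffices to forbid cycles, and any infinite context-free language lets a query do this (Appendix E).

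**Theorem 3.** *For every non-regular grammar $G$, there are first-order BaseGNF constraints over base relations and a UCQ for which finite $\mathsf{QAcl}_G$ is undecidable, given a finite set of base facts.*

**Consequences for role inclusions.**

**Corollary 2.** *Let $\mathcal R$ be a finite set of chain rules. Then $\mathsf{QAri}_{\mathcal R}$ is decidable for BaseGNFP constraints and UCQs if and only if $\mathcal R$ is regular. If $\mathcal R$ is not regular, finite $\mathsf{QAri}_{\mathcal R}$ is undecidable for BaseGNF constraints and UCQs.*

*Proof.* Decidability was shown in Section 3. For undecidability, apply Theorem 2 or 3 to $G_{\mathcal R}$, and add the constraints $t_A(x,y)\to A(x,y)$. A countermodel for the closure semantics satisfies these constraints and $\mathcal R$. Conversely, in a countermodel for the rule semantics, each $A$ contains $R_{L_A}$. Shrinking $A$ to $R_{L_A}$ keeps the constraints true and the query false. Neither direction adds elements. ∎

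## 5 Results for other path languages

If a language comes with its complement, no grammar is needed, and the language need not even be computable.

**Theorem 4.** *Let $L\subseteq\Gamma^*$ be any language, and let the distinguished relations be $R_L$ and $R_{\Gamma^*\setminus L}$. Then QA for BaseGNFP constraints and UCQs is decidable if and only if $L$ is regular.*

Here the two path relations force elements to represent states of the minimal automaton of $L$. The distance from the initial state gives a numbering (Appendix F).

Non-regularity does not cause undecidability in every setting. The dichotomy fails if we both drop fixpoints and hide the auxiliary nonterminals (Appendix G).

**Theorem 5.** *There is a non-regular context-free language $L$ such that QA is decidable for base facts, GNF constraints over base relations, and UCQs over base relations and $R_L$.*

## 6 Conclusion

Among chain rules without inverses, regularity is exactly the condition under which base-guarded fixpoint reasoning and Datalog containment remain decidable. It is also necessary for decidable finite entailment under first-order base-guarded constraints.

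We have not settled unrestricted QA for BaseGNF, without fixpoints, over a non-regular grammar. We also leave open whether Theorem 2 holds when only one nonterminal is visible to the query, when the rules have inverses, or when they are arbitrary Datalog rules.

---

## A Numberings give undecidability (Proof of Lemma 1)

Fix a deterministic counter machine $M$ for which it is undecidable, given $n$, whether $M$ halts from its initial state $q_0$ with counters $(n,0,\dots,0)$.

Extend the numbering with a predicate $H_q(\vec x)$ for each state $q$, taking one register per counter. For the halting state, add the rule with head $H_q(\vec x)$ and empty body. If $q$ increments counter $j$ and moves to $q'$, add

$$H_q(\vec x)\leftarrow\mathsf{Succ}(x_j,y)\wedge H_{q'}(\vec x[y/x_j]).$$

If $q$ moves to $q'$ when counter $j$ is zero, and otherwise decrements it and moves to $q''$, add

$$H_q(\vec x)\leftarrow\mathsf{Zero}(x_j)\wedge H_{q'}(\vec x),\qquad H_q(\vec x)\leftarrow\mathsf{Succ}(y,x_j)\wedge H_{q''}(\vec x[y/x_j]).$$

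Finally, add $\mathsf{Halt}(x)\leftarrow\mathsf{Zero}(z)\wedge H_{q_0}(x,z,\dots,z)$. Guard the resulting program, and call it $\Pi$.

Let $Z$, $S$ and $\mathsf{Ask}$ be fresh base relations. Let $\Sigma$ consist of $\Sigma_0$ and the universal closures of

$$Z(x)\to\mathsf{Zero}(x),\qquad S(x,y)\to\mathsf{Succ}(x,y),\qquad\mathsf{Ask}(x)\to\mathsf{Halt}(x),\tag{1}$$

where the right-hand sides stand for their fixpoint definitions. These constraints are in BaseGNFP. For registers $c_0,\dots,c_n$ with all entries distinct, put

$$\mathcal F_n=\{Z(c_0),\,S(c_0,c_1),\dots,S(c_{n-1},c_n),\,\mathsf{Ask}(c_n)\}.$$

We claim that $(\mathcal F_n,\Sigma,Q)$ has a countermodel if and only if $M$ halts on $n$.

In a countermodel, (N1) and (1) give $\mathrm{val}(c_n)=n$. An induction on derivations, using (N1), shows that if $H_q(\vec x)$ is derived and all registers in $\vec x$ have values, then $M$ halts from $q$ with those values. Since $\mathsf{Halt}(c_n)$ is derived, $M$ halts on $n$.

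Conversely, suppose that $M$ halts on $n$. Take the model from (N2), let the fresh guard relations hold of all tuples, identify $c_i$ with $r_i$, and add $\mathcal F_n$. Reading the halting run backwards gives a derivation of $\mathsf{Halt}(r_n)$. The added relations occur in neither $\Sigma_0$ nor $Q$, so we obtain a countermodel.

If $\Sigma_0$ is empty, let $P_n$ be $\Pi$ with the goal

$$\exists x_0\dots x_n\;\mathsf{Zero}(x_0)\wedge\bigwedge_{i<n}\mathsf{Succ}(x_i,x_{i+1})\wedge\mathsf{Halt}(x_n).$$

By the same argument, $P_n$ is contained in $Q$ exactly when $M$ does not halt on $n$. ∎

## B Learning residuals (Proof of Lemma 2)

**Equations.** Eliminate the productions $A\to B$ in the usual way. This adds no nonterminal and changes no $L_A$. Each right-hand side is now a terminal or has length at least two.

For languages $H_A\subseteq\Gamma^+$, and with $H_a=\{a\}$ for terminals $a$, consider the equations

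$$H_A=\bigcup_{A\to X_1\cdots X_r}H_{X_1}\cdots H_{X_r}.\tag{2}$$

The languages $L_A$ satisfy them. Whether a word belongs to a right-hand side depends only on which of its strictly shorter factors belong to the languages $H_B$. By induction on length, the $L_A$ are therefore the only solution.

**Operations.** For each terminal $a$ and nonterminal $A$, define operations on left sets by

$$o_a(U)=\{(B,ua):(B,u)\in U\},\qquad o_A(U)=U\cup\{(A,\varepsilon)\}.$$

Then $\mathrm{Res}(o_aU)=a^{-1}\mathrm{Res}(U)$ and $\mathrm{Res}(o_AU)=\mathrm{Res}(U)\cup L_A$.

**The algorithm.** We maintain a finite set of words $W$, closed under taking factors, and a list $\mathcal U$ of left sets with pairwise different traces on $W$. Initially $W=\{\varepsilon\}$ and $\mathcal U=\{\emptyset\}$. We stop as soon as $|\mathcal U|=n$.

Whenever there are $U\in\mathcal U$ and a symbol $X$ such that no member of $\mathcal U$ has the trace of $o_XU$, we add $o_XU$ to the list.

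Otherwise, let $\delta_XU$ be the unique member of $\mathcal U$ with the trace of $o_XU$. Form the deterministic automaton with states $\mathcal U$ and transitions $\delta_a$, in which $U$ is accepting if $\varepsilon\in\mathrm{Res}(U)$. Let $H(U)$ be the language accepted from $U$. Then

$$H(U)\cap W=\mathrm{Res}(U)\cap W.\tag{3}$$

This follows by induction on word length. It holds for $\varepsilon$ by definition. If $av\in W$, then $v\in W$, and

$$av\in\mathrm{Res}(U)\iff v\in\mathrm{Res}(o_aU)\iff v\in\mathrm{Res}(\delta_aU)\iff av\in H(U).$$

Note that $H(\emptyset)=\emptyset$, because $\delta_a\emptyset=\emptyset$. Put $H_A=H(\delta_A\emptyset)$. By (3), the languages $H_A$ and $L_A$ agree on $W$. In particular, $\varepsilon\notin H_A$.

Consider equations (2) for these $H_A$, together with

$$H(\delta_AU)=H(U)\cup H_A\qquad\text{for all }U\in\mathcal U\text{ and all }A.\tag{4}$$

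Call a word a *violation* if it belongs to exactly one side of one of the equations (2) or (4).

No word of $W$ is a violation. For (4), this follows from (3). For (2), it holds because $W$ is closed under factors and each $H_A$ agrees with $L_A$ on $W$. On the other hand, a violation exists. Otherwise uniqueness would give $L_A=H_A$ for all $A$, and $G$ would be regular.

We find a violation as described below, and add all its factors to $W$. The list must then grow at the next step. If it did not, each $o_XU$ would match a member of $\mathcal U$ on the enlarged $W$, and that member could only be the old $\delta_XU$. The automaton and the equations would be unchanged, yet $W$ would contain a violation. Hence $W$ is enlarged fewer than $n$ times.

**Finding a violation.** Each equation (4) can be checked on a product of three automata with fewer than $n$ states each. If it fails, we obtain a violation of length less than $n^3$.

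Suppose that all equations (4) hold. Let $K\subseteq\Gamma^+$ have a deterministic automaton with $m$ states and initial state $q_0$. We build a deterministic automaton for $KH_A$ with at most $mn$ states.

Its states are pairs $(q,U)$, and it starts in $(q_0,\emptyset)$. On letter $a$, it moves $q$ to its successor $q'$ and replaces $U$ by $\delta_aU$. If $q'$ is accepting, it then also applies $\delta_A$. By (4), after reading a word $w$ we have

$$H(U)=\bigcup\{w_2^{-1}H_A : w=w_1w_2,\ w_1\in K\}.$$

So we declare $(q,U)$ accepting when $U$ is accepting.

The language $K\{a\}$ has a deterministic automaton with $2m$ states. Since $G$ is fixed, iterating these two constructions and taking products gives deterministic automata of size $n^{O(1)}$ for the right-hand sides of (2). A reachability test then finds a violation of length $n^{O(1)}$.

**Running time.** Each member of $\mathcal U$ arises from $\emptyset$ by fewer than $n$ operations. It thus has fewer than $n$ pairs, whose words have length less than $n$. The set $W$ has polynomial total size. All traces are computed in polynomial time by context-free parsing. ∎

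## C Constructing a code (Proof of Proposition 1)

**A sequence of left sets.** We construct left sets $X_0,X_1,\dots$ and finite sets of words $W_0\subseteq W_1\subseteq\cdots$ such that $X_0,\dots,X_n$ have different traces on $W_n$.

Start with $X_0=\emptyset$ and $W_0=\{\varepsilon\}$. At stage $n\ge1$, Lemma 2 supplies $n+1$ left sets with different traces on some $W$. One of them differs on $W$ from all of $X_0,\dots,X_{n-1}$. Let $X_n$ be the first such set, and put $W_n=W_{n-1}\cup W$.

**Decision trees.** A decision tree is a binary tree whose inner nodes carry words. A left set $U$ descends from the root by going left at a node labelled $v$ if $v\in\mathrm{Res}(U)$, and right otherwise.

We build trees $T_n$, with labels in $W_n$, such that each leaf of $T_n$ is reached by exactly one of $X_0,\dots,X_n$. The tree $T_0$ is a single leaf. For $n\ge1$, let $Y_n$ be the member of $\{X_0,\dots,X_{n-1}\}$ that reaches the same leaf of $T_{n-1}$ as $X_n$. To obtain $T_n$, split that leaf, using a word of $W_n$ on which the residuals of $X_n$ and $Y_n$ differ.

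Let $1\le n<m$. The sets $X_n$ and $Y_n$ reach different leaves of $T_n$. The sets $X_m$ and $Y_m$ reach the same leaf of $T_{m-1}$, hence the same leaf of $T_n$. Therefore:

> (∗) $X_n$ and $X_m$ have different traces on $W_n$, or $Y_n$ and $Y_m$ do.

**The queries.** For a left set $U$ and a finite set of words $W$, let the conjunctive query $D_{U,W}(x)$ ask for:

- a path labelled $u$ from a $\mathsf{Start}_A$-element to $x$, for each $(A,u)\in U$;
- a path labelled $v$ from $x$ to an $\mathsf{End}$-element, for each $v\in W\setminus\mathrm{Res}(U)$.

Each path has its own quantified variables. For an empty word, the unary atom is placed on $x$ itself. For $n\ge1$, define

$$C_{n-1}(z)=D_{X_n,W_n}(z^1)\wedge D_{Y_n,W_n}(z^2).$$

This query is computable in time polynomial in $n$.

For (C1), view $D_{U,W}$ as a set of facts. Every path from a $\mathsf{Start}_A$-element to an $\mathsf{End}$-element has a label $uv$ with $(A,u)\in U$ and $v\notin\mathrm{Res}(U)$. Hence $uv\notin L_A$. The two parts of $C_{n-1}$ are disjoint, so $Q_G$ is false.

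For (C2), suppose that $z$ satisfies $C_{n-1}$ and $C_{m-1}$, with $n<m$. By (∗), one entry $x$ of $z$ satisfies both $D_{U,W_n}$ and $D_{U',W_m}$, where the residuals of $U$ and $U'$ differ on some $v\in W_n\subseteq W_m$.

The left set whose residual contains $v$ supplies a path labelled $u$ from a $\mathsf{Start}_A$-element to $x$, with $uv\in L_A$. The other query supplies a path labelled $v$ from $x$ to an $\mathsf{End}$-element. So $Q_G$ holds. ∎

## D Bootstrapping a numbering (Proof of Proposition 2)

**Polynomial time in Datalog.** On the structures $\{0,\dots,b\}$ with $b\ge1$, equipped with successor and with first and last elements, Datalog defines every relation that is decidable in time polynomial in $b$ [22, 11]. No negation is needed, because order and inequality are definable from successor. We use this theorem in the following form.

> **Fact.** Let $\rho$ be a set of tuples $(b,\vec x)$ of natural numbers with $b\ge1$ and all $x_j\le b$. Suppose that membership in $\rho$ is decidable in time polynomial in $b$. Then some Datalog program over $\mathsf{Zero}$ and $\mathsf{Succ}$ defines $\rho$ on $\mathbb N$, and derives each $(b,\vec x)\in\rho$ already on $\{0,\dots,b\}$. Every variable of each of its rules occurs in the rule's body.

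To obtain this form, define $\le$ from $\mathsf{Succ}$ and add $b$ as an argument to every predicate. In every rule, require $b\ge1$ and restrict all variables to be at most $b$. Use $b$ as the last element.

**Instructions.** We describe $C_i(z)$ by a list of instructions that move a cursor from an element $c$ to an element $c'$. An instruction $\iota(z,c,c')$ is one of the finitely many formulas

$$c'=z^1,\quad c'=z^2,\quad a(c,c'),\quad a(c',c),\quad c'=c\wedge\mathsf{Start}_A(c),\quad c'=c\wedge\mathsf{End}(c).$$

For each path of $C_i$, the list jumps to the relevant entry of $z$, follows the path forwards or backwards, and checks the unary atom at its far end. Whatever the initial cursor, the list can be executed at $z$ if and only if $C_i(z)$ holds.

Let $[\vec x]$ be the number whose digits in base $b+1$ are $\vec x$. Below, $\vec\imath$ and $\vec\jmath$ have two digits, while $\vec p$ and $\vec q$ have $k$ digits. We choose the constant $k$ so that, for all $b\ge1$ and $i<(b+1)^2$, the list for $C_i$ has fewer than $(b+1)^k$ instructions.

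The following relations satisfy the hypothesis of the Fact.

- $\mathsf{Begin}(b,\vec\imath,\vec p)$: we have $[\vec p]=0$.
- $\mathsf{Step}_\iota(b,\vec\imath,\vec p,\vec q)$: we have $[\vec q]=[\vec p]+1$, and instruction number $[\vec q]$ of $C_{[\vec\imath]}$ is $\iota$.
- $\mathsf{Done}(b,\vec\imath,\vec p)$: the list for $C_{[\vec\imath]}$ has length $[\vec p]$.
- $\mathsf{Inc}(b,\vec\imath,\vec\jmath)$: we have $[\vec\jmath]=[\vec\imath]+1$.

**The program.** Take the programs that the Fact gives for these relations, and replace each of their variables by a register variable. Call their predicates, together with $\mathsf{Zero}$ and $\mathsf{Succ}$, *arithmetic*. Add the following rules, in which equalities are eliminated by substitution:

$$\begin{aligned}
\mathsf{Zero}(x)&\leftarrow C_0(x)\\
\mathsf{Succ}(x,y)&\leftarrow C_0(x)\wedge C_1(y)\\
\mathsf{Run}(b,\vec\imath,\vec p,z,c)&\leftarrow\mathsf{Begin}(b,\vec\imath,\vec p)\\
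\mathsf{Run}(b,\vec\imath,\vec q,z,c')&\leftarrow\mathsf{Run}(b,\vec\imath,\vec p,z,c)\wedge\mathsf{Step}_\iota(b,\vec\imath,\vec p,\vec q)\wedge\iota(z,c,c')\\
\mathsf{Code}(b,\vec\imath,z)&\leftarrow\mathsf{Run}(b,\vec\imath,\vec p,z,c)\wedge\mathsf{Done}(b,\vec\imath,\vec p)\\
\mathsf{Succ}(x,y)&\leftarrow\mathsf{Inc}(b,\vec\imath,\vec\jmath)\wedge\mathsf{Code}(b,\vec\imath,x)\wedge\mathsf{Code}(b,\vec\jmath,y).
\end{aligned}$$

The fourth rule is included once for each instruction $\iota$. The program is finite.

**Property (N1).** Let $\mathcal F$ violate $Q_G$. Put $\mathrm{val}(z)=i$ if $\mathcal F\models C_i(z)$. By (C2), this is a partial function. We prove three statements by simultaneous induction on derivations, reading digits through $\mathrm{val}$.

1. In a derived arithmetic fact, all registers have values, and the corresponding fact holds on $\mathbb N$.
2. If $\mathsf{Run}(b,\vec\imath,\vec p,z,c)$ is derived, then $b$, $\vec\imath$ and $\vec p$ have values. Moreover, the first $[\vec p]$ instructions of $C_{[\vec\imath]}$ can be executed at $z$, ending with cursor $c$.
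3. If $\mathsf{Code}(b,\vec\imath,z)$ is derived, then $b$ and $\vec\imath$ have values, and $\mathrm{val}(z)=[\vec\imath]$.

Consider an instance of a rule from the Fact. Each of its registers occurs in the body, so it has a value. Applying $\mathrm{val}$ gives an instance of the same rule on $\mathbb N$ whose body holds, so its head holds too.

The first two displayed rules satisfy statement 1 by the definition of $\mathrm{val}$. The next two preserve statement 2, by the meanings of $\mathsf{Begin}$ and $\mathsf{Step}_\iota$. In the fifth rule, the whole list has been executed, so $C_{[\vec\imath]}(z)$ holds. In the last rule, statements 1 and 3 give

$$\mathrm{val}(y)=[\vec\jmath]=[\vec\imath]+1=\mathrm{val}(x)+1.$$

This completes the induction, and statement 1 includes (N1).

**Property (N2).** Let $\mathcal F^*$ be the disjoint union of all $C_i$, viewed as sets of facts, and let $r_i$ be the free register of $C_i$. Every path lies within one $C_i$, so $\mathcal F^*$ violates $Q_G$ by (C1).

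The first two rules derive $\mathsf{Zero}(r_0)$ and $\mathsf{Succ}(r_0,r_1)$. Suppose that $b\ge1$ and that $\mathsf{Succ}(r_i,r_{i+1})$ is derived for all $i<b$. By the Fact, every tuple of $\mathsf{Begin}$, $\mathsf{Step}_\iota$, $\mathsf{Done}$ and $\mathsf{Inc}$ with first entry $b$ is derived on the registers $r_0,\dots,r_b$.

For each $i<(b+1)^2$, the list for $C_i$ can be executed at $r_i$. The program thus derives $\mathsf{Code}(r_b,\vec\imath,r_i)$, where $\vec\imath$ consists of the registers for the two digits of $i$. The last rule then derives $\mathsf{Succ}(r_i,r_{i+1})$ for all $i<(b+1)^2-1$. This bound exceeds $b$, so by induction all the required facts are derived. ∎

## E Finite entailment (Proof of Theorem 3)

Take the program $\Pi$ and the facts $\mathcal F_n$ of Appendix A, built from the numbering of Appendix D.

**Recording derivations.** For each predicate $I(\vec x)$ defined by $\Pi$, introduce a base relation $\hat I(e,\vec x)$. The element $e$ names a node of a derivation. Also introduce a binary base relation $\mathsf{Call}$.

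Add a constraint saying that, whenever $\hat I(e,\vec x)$ holds, some instance of a rule of $\Pi$ with head $I(\vec x)$ satisfies two conditions:

- its base atoms hold;
- for each of its other body atoms $J(\vec y)$, there is an $e'$ with $\hat J(e',\vec y)$ and $\mathsf{Call}(e,e')$.

Also add the constraints (1), with each right-hand side $I(\vec x)$ replaced by $\exists e\,\hat I(e,\vec x)$.

**Forbidding cycles.** As $G$ is not regular, some $L_B$ is infinite. The pumping lemma gives words with $p\alpha^mw\beta^mq\in L_B$ for all $m\ge0$, where $\alpha\beta\ne\varepsilon$. We may assume $\alpha\ne\varepsilon$: otherwise, replace $(p,\alpha,w,\beta,q)$ by $(pw,\beta,\varepsilon,\varepsilon,q)$.

Add a constraint saying that, whenever $\mathsf{Call}(e,e')$ holds, there are elements $s,f,t$ with a fact $\mathsf{Back}(s,t)$ and paths

$$e\xrightarrow{\alpha}e',\qquad s\xrightarrow{p}e',\qquad e\xrightarrow{w}f,\qquad f\xrightarrow{\beta}f,\qquad f\xrightarrow{q}t.$$

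Here $\mathsf{Back}$ is a fresh base relation. Every constraint has a single base atom as body and a positive existential head, so all are in BaseGNF. The query is $Q_G\vee Q'$, where

$$Q'=\exists st\,\big(\mathsf{Back}(s,t)\wedge B(s,t)\big).$$

**Correctness.** Suppose that there is a finite countermodel. If a fact $\mathsf{Call}(e,e')$ lay on a $\mathsf{Call}$-cycle, there would be a path labelled $\alpha^m$ from $e'$ to $e$, for some $m$. The elements $s,t$ for that fact would then be joined by a path labelled $p\alpha^mw\beta^mq$, and $Q'$ would hold.

So $\mathsf{Call}$ is acyclic and, being finite, well-founded. By induction along it, $\hat I(e,\vec x)$ implies that $\Pi$ derives $I(\vec x)$. Hence the original constraints (1) hold. Since $Q_G$ is false, Appendix A shows that $M$ halts on $n$.

Conversely, suppose that $M$ halts on $n$. In the countermodel of Appendix A, choose a finite derivation tree for each of the finitely many facts required by (1). Keep only $\mathcal F_n$ and the base facts used by these trees. Give each tree node a fresh name, and add the corresponding $\hat I$-facts and $\mathsf{Call}$-facts. For each $\mathsf{Call}$-fact, add the five paths and the $\mathsf{Back}$-fact, using fresh elements except where an empty word forces an equality.

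The result is finite and satisfies the constraints. The new paths are disjoint from the old elements and contain no $\mathsf{Start}_A$-element, so $Q_G$ remains false.

Now let $\mathsf{Back}(s,t)$ be the fact added for $\mathsf{Call}(e,e')$. The only node names reachable from $s$ by a path are $e'$ and its descendants. Any path from $s$ to $t$ would have to pass through $e$, so there is none. Thus $Q'$ is false as well. ∎

## F A language and its complement (Proof of Theorem 4)

Theorem 1 covers regular $L$. For non-regular $L$, we give a numbering with $d=1$ and apply Lemma 1.

Let $\mathcal M$ be the minimal automaton of $L$. Its states are the languages $u^{-1}L$, and there are infinitely many. Write $\mathrm{dist}(p,p')\in\mathbb N\cup\{\infty\}$ for the directed distance between states. Since $\Gamma$ is finite, every natural number is the distance from the initial state $L$ to some state.

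**Constraints and query.** We use unary base relations $\mathsf{Init}$, $\mathsf{Yes}$ and $\mathsf{No}$, and a binary base relation $\mathsf{Eq}$. The GNF constraints $\Sigma_0$ say:

- every element satisfies exactly one of $\mathsf{Yes}$ and $\mathsf{No}$;
- every element has an $a$-successor for each $a\in\Gamma$;
- if $\mathsf{Eq}(x,y)$, then $x$ and $y$ agree on $\mathsf{Yes}$, and for each $a\in\Gamma$ they have $a$-successors $x',y'$ with $\mathsf{Eq}(x',y')$.

The query is

$$Q=\exists xy\,\big(\mathsf{Init}(x)\wedge R_L(x,y)\wedge\mathsf{No}(y)\big)\vee\exists xy\,\big(\mathsf{Init}(x)\wedge R_{\Gamma^*\setminus L}(x,y)\wedge\mathsf{Yes}(y)\big).$$

Consider a model of $\Sigma_0\wedge\neg Q$. Call $x$ *reachable* if some path leads from an $\mathsf{Init}$-element to $x$, and let $u$ be the label of such a path. For every word $v$, some path labelled $v$ leaves $x$. The end of any such path satisfies $\mathsf{Yes}$ exactly when $uv\in L$.

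Hence the state $u^{-1}L$ depends only on $x$. On reachable elements, $a$-facts follow the transitions of $\mathcal M$. Reachable elements related by $\mathsf{Eq}$ have the same state, by induction on the length of $v$. We apply $\mathrm{dist}$ to reachable elements through their states.

**The program.** Restrict all variables to reachable elements, which is possible in Datalog. For each $a\in\Gamma$, take the following rules, which follow the usual method for comparing the stages of an induction:

$$\begin{aligned}
\mathsf{Ne}(x,y)&\leftarrow\mathsf{Yes}(x)\wedge\mathsf{No}(y)\\
\mathsf{Ne}(x,y)&\leftarrow\mathsf{Ne}(y,x)\\
\mathsf{Ne}(x,y)&\leftarrow a(x,x')\wedge a(y,y')\wedge\mathsf{Ne}(x',y')\\
\mathsf{Le}(p,p',q,q')&\leftarrow\mathsf{Eq}(p,p')\\
\mathsf{Le}(p,p',q,q')&\leftarrow\mathsf{Ne}(q,q')\wedge a(p,p_1)\wedge\bigwedge_{b\in\Gamma}\big(b(q,q_b)\wedge\mathsf{Le}(p_1,p',q_b,q')\big)\\
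\mathsf{Zero}(x)&\leftarrow\mathsf{Init}(x)\\
\mathsf{Succ}(x,y)&\leftarrow\mathsf{Init}(c)\wedge\mathsf{Ne}(c,y)\wedge a(c,c')\wedge\mathsf{Le}(c',y,c,x)\wedge\bigwedge_{b\in\Gamma}\big(b(c,c_b)\wedge\mathsf{Le}(c,x,c_b,y)\big).
\end{aligned}$$

For distinct states, we have

$$\mathrm{dist}(q,q')=1+\min_{b\in\Gamma}\mathrm{dist}(b^{-1}q,q').\tag{5}$$

By induction on derivations, $\mathsf{Ne}$ relates only elements with distinct states. Using (5), another induction shows that $\mathsf{Le}(p,p',q,q')$ implies $\mathrm{dist}(p,p')\le\mathrm{dist}(q,q')$.

Put $\mathrm{val}(x)=\mathrm{dist}(L,x)$. In the last rule, the first $\mathsf{Le}$-atom gives $\mathrm{val}(y)\le\mathrm{val}(x)+1$. The $\mathsf{Ne}$-atom and the remaining $\mathsf{Le}$-atoms give the reverse inequality, by (5). This proves (N1).

For (N2), take $\mathcal M$ itself, with $\mathsf{Init}$ on its initial state, $\mathsf{Yes}$ on its accepting states, $\mathsf{No}$ on the others, and $\mathsf{Eq}$ as equality. By minimality, $\mathsf{Ne}$ is derived for all distinct states. By induction on $\mathrm{dist}(p,p')$, the fact $\mathsf{Le}(p,p',q,q')$ is derived whenever that distance is finite and at most $\mathrm{dist}(q,q')$.

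It follows from (5) that $\mathsf{Succ}(x,y)$ is derived whenever $\mathrm{val}(y)=\mathrm{val}(x)+1$. So we can take $r_i$ to be any state of value $i$. ∎

## G A decidable non-regular case (Proof of Theorem 5)

Let $\Gamma=\{0,1\}$. An *instance* is a triple $(\mathcal F_0,\Sigma,Q)$ as in the theorem, written over a fixed finite alphabet. Say that it is *entailed with* a language if $Q$ is entailed when the distinguished relation is the path relation of that language. This relation occurs only in $Q$, so entailment is preserved when the language grows.

**A computable bound.** Let $Z\subseteq\Gamma^+$ be finite. By Theorem 1, we can decide whether an instance is entailed with $\Gamma^+\setminus Z$.

The negation of $Q$ is equivalent to a set of first-order sentences, one for each bound on the lengths of the paths. By compactness, an instance entailed with $\Gamma^+\setminus Z$ is already entailed with the words of this language of length at most $m$, for some $m$. We can find such an $m$ by trying each value in turn.

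Hence there is a computable monotone function $f$, with $f(n)\ge2n$, such that $m=f(n)$ works whenever the instance and all words of $Z$ have size at most $n$.

**The language.** Consider a deterministic one-tape Turing machine that runs forever from the blank tape, in phases. If it has visited $s$ cells at the start of a phase, it computes $f(2^{2^s})$, visits more than that many new cells, and ends the phase by entering a special state.

Let $z_i$ be the binary encoding of its computation history up to the end of phase $i$, with alternate configurations reversed. The complement of the set of these histories is context-free [14].

The machine never repeats a configuration. So if it has visited $s$ cells by the end of phase $i$, then $|z_i|\le2^{O(s)}$, which is at most $2^{2^s}$ for large $i$. After discarding finitely many histories, we therefore have $|z_{i+1}|>f(|z_i|)$ for all $i$.

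Put $L=\Gamma^+\setminus\{z_1,z_2,\dots\}$. This language is context-free. It is not regular, because its complement is infinite and the lengths of the $z_i$ at least double.

**The algorithm.** Given an instance, find $i$ such that $|z_i|$ is at least its size, and let $Z=\{z_1,\dots,z_i\}$. Then

$$\{w\in\Gamma^+\setminus Z:|w|\le f(|z_i|)\}\ \subseteq\ L\ \subseteq\ \Gamma^+\setminus Z.$$

By the choice of $f$, the two outer languages give the same answer on this instance. So $L$ gives that answer too, and Theorem 1 computes it. ∎
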